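# Smoothing Accelerated Gradient Method with Optimal Convergence Rate to the Whole Pareto Front of Gaussian $\ell_1$ Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many matrix–vector products are needed to compute the whole Pareto front of a large random nonsmooth problem. The $m\ge2$ objectives are $\ell_1$ residuals with independent Gaussian data, each with $\delta>1$ times as many rows as variables. The dimension $n$ tends to infinity while $m$, $\delta$ and the number $k$ of products stay fixed. With high probability, a restarted smoothing accelerated gradient method approximates the front with error $O(k^{-6/(3m-1)})$ and the weak Pareto set with error $O(k^{-2/(3m-1)})$. Our main result is that both rates are optimal among all randomized matrix–vector algorithms that return $o(n)$ points. In this model, sharing work between Pareto points therefore saves at most a constant factor.

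## 1. Introduction

A multiobjective problem usually has a continuum of optimal trade-offs, and its user wants to see all of them. Most convergence rates, however, concern a single Pareto point. Tanabe et al. [19] obtained the rate $O(1/k^2)$ for composite objectives. Huang [11] combined their method with smoothing and stated the rate $o(\ln^\sigma k/k)$ for nonsmooth objectives. The experiments in [11] draw entire fronts by repeating the method independently from 200 initial points. The large-scale test problems there are built from $\ell_1$ residuals with a Gaussian matrix of fixed aspect ratio.

This raises two questions. How fast can the whole front of such a problem be computed? Can warm starts, continuation or a shared subspace substantially improve on independent runs?

We answer both for the following convex model of that benchmark, which omits its censoring, penalty terms and box constraints:
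$$
\min_{x\in\mathbb R^n}\ (F_1(x),\dots,F_m(x)),\qquad F_i(x)=\frac1M\|A_ix-b_i\|_1,\qquad M=\lceil\delta n\rceil. \tag{1}
$$
All entries of $A_i\in\mathbb R^{M\times n}$ and $b_i\in\mathbb R^M$ are independent standard Gaussians. Let $A,b$ be the stacked data and $X^*$ the weak Pareto set.

A *$k$-product algorithm* knows $b$, makes at most $k$ adaptive queries of the form $Ax$ or $A^\top v$, and returns a finite set $S\subset\mathbb R^n$. Randomization and all other computations are free. We measure its quality by the Hausdorff distance $d_H(S,X^*)$ and by
$$
\operatorname{err}(S)=\sup_{z\in\mathbb R^n}\ \min_{x\in\operatorname{conv}S}\ \max_i\,[F_i(x)-F_i(z)].
$$
Thus $\operatorname{err}(S)\le\varepsilon$ means that every attainable objective vector is matched up to $\varepsilon$, in all coordinates, by a point of $\operatorname{conv}S$.

**Theorem 1.1.** *Fix $m\ge2$ and $\delta>1$. There are $c,C>0$, depending only on $m,\delta$, such that for each fixed $k\ge1$ the following statements hold with probability tending to one as $n\to\infty$.*

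*(i) A deterministic $k$-product algorithm returns at most $k$ points with*
$$\operatorname{err}(S)\le Ck^{-6/(3m-1)},\qquad d_H(S,X^*)\le Ck^{-2/(3m-1)}.$$

*(ii) Any given $k$-product algorithm that returns $o(n)$ points has*
$$\operatorname{err}(S)\ge ck^{-6/(3m-1)},\qquad d_H(S,X^*)\ge ck^{-2/(3m-1)}.$$

Some limit on the output is necessary, because a large simplex contains $X^*$. The theorem says that an $\varepsilon$-accurate front costs $\Theta(\varepsilon^{-(m-1)/2-1/3})$ products. For two objectives the whole front is obtained at the rate $k^{-6/5}$, which is faster than the rate stated in [11] for one point. We also show that, in the high-dimensional limit, Pareto points depend on the weights with exact Hölder exponent $2/3$ (Corollary 4.6).

For one nonsmooth problem, Nesterov's smoothing [13] gives the rate $1/k$, which is optimal for general bilinear saddle problems [15]. Applied on a grid of weights, it gives only $k^{-2/(m+1)}$ for the front. The number of scalar problems needed to approximate a convex front or a solution path is studied in [9, 18]. Such counts do not determine the total work, since neighbouring problems may share it.

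Average-case analyses are available for quadratics [17] and, with dimension-dependent bounds, for a single linear program [22]. Celentano, Montanari and Wu [6, 12] showed that approximate message passing limits the accuracy of first-order methods that estimate one planted signal. To our knowledge, the total cost of a family of random nonsmooth problems on the same data has not been determined before. The difficulty is that one product can help many members of the family at once.

Several ingredients come from earlier work:

- Restarting a smoothing method and moving its dual centre is taken from Tran-Dinh et al. [21]; see also [23].
- Gaussian conditioning comes from [2, 4], the fixed-point equations from [7], and the orthogonalized iteration from [12].
- Applying a Gaussian comparison inequality after conditioning follows Celentano [5].
- Aldous and Percus [1] found cubic growth near the optimum in other random problems.
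- The energy argument in Section 5 is a matrix version of an idea used for the overhang problem and for controlled diffusion [8, 16].

Section 2 collects notation and known tools, and Section 3 presents the method. Section 4 proves its convergence rate. Section 5 proves the matching lower bound.

## 2. Preliminary Results

Put $N=mM$ and $\nu=1/(m\delta)=\lim n/N$, and let $i(j)$ be the block containing row $j$. The Euclidean norm is $|\cdot|$. On $\mathbb R^N$ we also use $\langle u,v\rangle=u^\top v/N$ and its norm $\|\cdot\|$. Adjoints refer to this inner product, so $A^*=A^\top/N$. The orthogonal projection onto a subspace $U$ is $P_U$, and $P_U^\perp=I-P_U$. The projection of a number $r$ onto $[-\theta,\theta]$ is $\operatorname{clip}(r,\theta)$.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $m,\delta$. We write w.h.p. for "with probability tending to one" and $o(1)$ for convergence to zero in probability. W.h.p. $\|Ax\|\le2|x|$ for all $x$, and we work on this event. Each $F_i$ is then $C$-Lipschitz.

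For $\lambda$ in the standard simplex $\Delta^m$, put $w_j=m\lambda_{i(j)}$, $Y=\{y\in\mathbb R^N:|y_j|\le w_j\}$, and
$$f_\lambda(x)=\sum_i\lambda_iF_i(x)=\max_{y\in Y}\langle y,Ax-b\rangle,\qquad f_\lambda^*=\min f_\lambda .$$
By convexity, $X^*=\bigcup_\lambda\arg\min f_\lambda$. By the minimax theorem,
$$\operatorname{err}(S)=\sup_{\lambda\in\Delta^m}\ \min_{x\in\operatorname{conv}S}\,[f_\lambda(x)-f_\lambda^*].\tag{2}$$

The smoothing function with centre $\bar y\in Y$ and parameter $\mu>0$ is
$$\tilde f_\lambda(x,\bar y,\mu)=\max_{y\in Y}\Big\{\langle y,Ax-b\rangle-\frac\mu2\|y-\bar y\|^2\Big\}.$$
It is convex in $x$, nonincreasing in $\mu$, and satisfies $f_\lambda-2m^2\mu\le\tilde f_\lambda\le f_\lambda$. The maximizer is $y(x)_j=\operatorname{clip}(\bar y_j+(Ax-b)_j/\mu,w_j)$. The gradient $A^*y(x)$ is $4/\mu$-Lipschitz and costs two products. Strong concavity gives, for every $y\in Y$,
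$$\langle y,Ax-b\rangle-\frac\mu2\|y-\bar y\|^2+\frac\mu2\|y-y(x)\|^2\le\tilde f_\lambda(x,\bar y,\mu).\tag{3}$$

**Lemma 2.1** ([3, Lemma 4.1 and Theorem 4.4]). *Let $\mathrm{AG}(x,\bar y,\mu,k)$ be the result of $k$ steps of FISTA on $\Phi=\tilde f_\lambda(\cdot,\bar y,\mu)$, started at $x$ with step size $\mu/4$. For every $z$,*
$$\Phi(\mathrm{AG}(x,\bar y,\mu,k))\le\Phi(z)+\frac{8|x-z|^2}{\mu k^2}.$$

The result is stated in [3] for a minimizer $z$. For a constant step size, its proof does not use that property.

**Lemma 2.2** (Gordon [10]; see also [20]). *Let $\tilde A\in\mathbb R^{N\times n}$, $g\in\mathbb R^N$ and $h\in\mathbb R^n$ have independent standard Gaussian entries. Let $P,P'$ be orthogonal projections, let $u,z$ range over compact sets, and let $\chi(u,z)$ be continuous. For every $t$,*
$$\mathbb P\big(\min_z\max_u\{u^\top P\tilde AP'z+\chi\}<t\big)\le2\,\mathbb P\big(\min_z\max_u\{|P'z|\,g^\top Pu+|Pu|\,h^\top P'z+\chi\}\le t\big).$$
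*The same holds with $\min_u\max_z$ on both sides.*

**Lemma 2.3** ([14, Lemma 2.4]). *Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors of fixed dimension, and let $p$ range over a compact set. Suppose that $\chi(\xi,p)$ has an integrable bound independent of $p$. Suppose also that, for each $p$, the map $\chi(\xi,\cdot)$ is almost surely continuous at $p$. Then $\mathbb E\chi(\xi,p)$ is continuous, and the sample means converge to it in probability, uniformly in $p$.*

## 3. The Restarted Smoothing Accelerated Gradient Method

The method treats a grid of weights independently. It first moves the smoothing centre towards a dual solution. It then freezes the centre and removes the remaining smoothing error in progressively shorter runs.

The constants $R\ge m$ and $\gamma\in(0,1]$ depend only on $m,\delta$ and are fixed in Section 4.2. Put
$$\Lambda_K=\Delta^m\cap K^{-1}\mathbb Z^m,\qquad d_l=2^{-l}R,\qquad k_l=\lceil4800/(\gamma d_l)\rceil .$$

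**Algorithm 1.** Given an integer $L\ge1$, set $K=\max\{2m,\lceil2^{3L/2}\rceil\}$. For each $\lambda\in\Lambda_K$:

1. Set $x=0$ and $\bar y=0$.
2. For $l=1,\dots,L$, set $\mu=\gamma d_l/200$ and $x\leftarrow\mathrm{AG}(x,\bar y,\mu,k_l)$. If $l<L$, set $\bar y\leftarrow y(x)$.
3. For $l=L-1,\dots,0$, set $\mu\leftarrow\mu/8$ and $x\leftarrow\mathrm{AG}(x,\bar y,\mu,k_l)$.
4. Add $\hat x_\lambda=x$ to $S$.

Each weight costs $O(2^L)$ products, so the total is $O(2^{L(3m-1)/2})$.

## 4. The Convergence Rate Analysis

### 4.1 Some Basic Estimates

Let $Z$ be standard Gaussian, and let $I$ be independent of $Z$ and uniform on $\{1,\dots,m\}$. For $\lambda\in\Delta^m$, let $\theta=\theta(\lambda)$ be the unique positive multiple of $\lambda$ with
$$\mathbb P(|Z|\le\theta_I)=\nu .$$
It exists because $\delta>1$, and it is smooth in $\lambda$ by the implicit function theorem. Since $\lambda=\theta/\sum_i\theta_i$, the map $\lambda\mapsto\theta$ is bi-Lipschitz.

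The Gaussian Poincaré inequality is strict for nonlinear functions, so $\mathbb E\operatorname{clip}(Z,\theta_I)^2<\nu$. We may therefore define
$$s_\lambda^{-2}=1-\nu^{-1}\mathbb E\operatorname{clip}(Z,\theta_I)^2,\qquad a_\lambda^2=s_\lambda^2-1,\qquad \phi_\lambda(i,\omega)=\nu^{-1/2}\operatorname{clip}(\omega,s_\lambda\theta_i).$$
The numbers $s_\lambda$, $a_\lambda$ and $\max_i\theta_i$ lie in $[c,C]$ and are Lipschitz in $\lambda$.

For two weights $\lambda,\lambda'$, write $s=s_\lambda$, $s'=s_{\lambda'}$ and $\bar q=ss'-1$. For $|1+q|\le ss'$ set
$$\Psi_{\lambda\lambda'}(q)=\mathbb E\,\phi_\lambda(I,\omega)\phi_{\lambda'}(I,\omega'),$$
where $(\omega,\omega')$ is centred Gaussian with variances $s^2,s'^2$ and covariance $1+q$. Define $q_j=q_j(\lambda,\lambda')$ by $q_0=0$ and $q_{j+1}=\Psi_{\lambda\lambda'}(q_j)$.

**Lemma 4.1.** *Let $h=|\lambda-\lambda'|$, and let $\dot\Psi$ be the derivative of $\Psi=\Psi_{\lambda\lambda'}$.*

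*(i) We have $0\le\dot\Psi\le1$. The sequence $q_j$ increases to a fixed point $Q=Q(\lambda,\lambda')$, and $\bar q-Q\asymp h^{4/3}$.*

*(ii) If $\lambda=\lambda'$, then $a_\lambda^2-q_j\asymp(j+1)^{-2}$ and $q_{j+1}-q_j\le C(j+1)^{-3}$.*

*(iii) We have $q_{j+2}-q_{j+1}\le\exp(-ch^{2/3})(q_{j+1}-q_j)$.*

*Proof.* Let $Z,Z'$ be standard Gaussians with correlation $\rho=(1+q)/(ss')$. Gaussian integration by parts gives
$$\dot\Psi(q)=\nu^{-1}\mathbb P(|Z|\le\theta_I,\ |Z'|\le\theta'_I)\in[0,1].$$
Hence $2\nu(1-\dot\Psi)$ is the probability that exactly one of these two events occurs. We claim that
$$c\sqrt{\bar q-q}\le1-\dot\Psi(q)\le C\big(\sqrt{\bar q-q}+h\big),\qquad0\le q\le\bar q.\tag{4}$$

The upper bound follows from $|\theta-\theta'|\le Ch$ and the bound $\mathbb P(Z\le t<Z')\le\arccos(\rho)/(2\pi)$, valid for every $t$.

For the lower bound, put $\sigma=\sqrt{1-\rho^2}$ and choose $i$ maximizing $\theta_i'$. Since $\rho\ge c$, the event $\{I=i,\ |\rho Z-\theta_i'|\le\sigma\}$ has probability at least $c\sigma$. On this event, both $|Z'|\le\theta'_i$ and its complement have conditional probability at least $c$ given $(I,Z)$. This proves (4).

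The definition of $s_\lambda$ gives
$$\bar q-\Psi(\bar q)=\frac{ss'}2\Big[\Big(\frac1s-\frac1{s'}\Big)^2+\frac1\nu\,\mathbb E\big(\operatorname{clip}(Z,\theta_I)-\operatorname{clip}(Z,\theta'_I)\big)^2\Big]\asymp h^2 .$$
Also $\Psi(0)\ge\Psi(-1)=0$. Thus $q_j$ increases to a fixed point $Q\le\bar q$, and
$$\int_Q^{\bar q}(1-\dot\Psi)=\bar q-\Psi(\bar q)\asymp h^2.$$
Together with (4), this gives $\bar q-Q\asymp h^{4/3}$. It follows that $\dot\Psi\le1-ch^{2/3}$ on $[0,Q]$, which proves (iii).

Finally let $\lambda=\lambda'$ and $\epsilon_j=a_\lambda^2-q_j$. Then $\epsilon_j-\epsilon_{j+1}=\int_{q_j}^{\bar q}(1-\dot\Psi)\asymp\epsilon_j^{3/2}$. In this case $\dot\Psi\ge c$ on $[0,\bar q]$, so $\epsilon_{j+1}\ge c\epsilon_j$. Hence $\epsilon_{j+1}^{-1/2}-\epsilon_j^{-1/2}\asymp1$, which proves (ii). ∎

We next describe the information that products reveal. An *exploration* builds subspaces $U_t\subset\mathbb R^n$ and $V_t\subset\mathbb R^N$, starting from $\{0\}$. Its history $\mathcal F_t$ contains $b$, any auxiliary randomness used so far, and the first $t$ steps. Step $t$ is chosen using $\mathcal F_{t-1}$ and has one of two forms.

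- A *right step* chooses a unit vector $e_t\perp U_{t-1}$ and reveals $Ae_t$.
- A *left step* chooses $v_t\perp V_{t-1}$ with $\|v_t\|=1$, adds it to $V_{t-1}$, and reveals $A^\top v_t$. It then reveals $Ae_t$, where $e_t$ is the unit vector along $-P_{U_{t-1}}^\perp A^\top v_t$.

In both cases $U_t=U_{t-1}+\mathbb Re_t$. The number of steps does not depend on $n$. Let $U,V$ be the final subspaces and $P_t=P_{U_t}$. The rule $\iota v_t=e_t$ defines an isometry $\iota:V\to U$ with $P_t\iota=\iota P_{V_t}$.

**Lemma 4.2.** *Given $\mathcal F_t$, the matrix $AP_{U_t}^\perp$ has the law of $P_{V_t}^\perp\tilde AP_{U_t}^\perp$, with $\tilde A$ standard Gaussian. At a left step, $e_t$ is uniform on the unit sphere of $U_{t-1}^\perp$ given $\mathcal F_{t-1}$.*

*Moreover, there are $\mathcal F_t$-measurable standard Gaussian vectors $g_t\in\mathbb R^N$, independent of $\mathcal F_{t-1}$, such that $G=\sum_tg_te_t^\top$ satisfies*
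$$AP_U=G-\sqrt\nu\,\iota^*+o(1)\quad\text{in operator norm}.\tag{5}$$

*Proof.* We use induction and the independence of orthogonal components of a Gaussian matrix.

At a right step, $Ae_t=P_{V_t}^\perp g_t$ for a fresh Gaussian vector $g_t$. Its component in $V_t$ is supplied by auxiliary randomness.

At a left step, $P_{U_{t-1}}^\perp A^\top v_t=\sqrt N\,h_t$, with $h_t$ standard Gaussian in $U_{t-1}^\perp$. The rows orthogonal to $V_t$ are independent of $h_t$. Therefore
$$Ae_t=P_{V_t}^\perp g_t-\frac{|h_t|}{\sqrt N}\,v_t.$$

In both cases $A^\top V_t\subset U_t$, and the remaining block is independent of everything revealed. Finally, $\|P_{V_t}g_t\|=o(1)$ and $|h_t|/\sqrt N=\sqrt\nu+o(1)$. ∎

The rows of $(b,g_1,g_2,\dots)$ are independent standard Gaussian vectors, so Lemma 2.3 applies in each block. Because its convergence is uniform, it also covers linear combinations of these vectors with data-dependent coefficients.

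For $x\in U$ with $|x|\le a_\lambda$, define $\mathcal B_\lambda x\in\mathbb R^N$ by
$$(\mathcal B_\lambda x)_j=\mathbb E_Z\,\phi_\lambda\Big(i(j),\,(Gx-b)_j+\sqrt{a_\lambda^2-|x|^2}\;Z\Big).$$
W.h.p. $\|G\|\le2$, and then $\|\mathcal B_\lambda x-\mathcal B_\lambda x'\|\le C|x-x'|^{1/2}$.

**Lemma 4.3.** *Let $v$ be $\mathcal F_t$-measurable with $\|v\|\le1$. Uniformly over admissible $x,x'\in U$,*
$$\langle\mathcal B_\lambda x,\mathcal B_{\lambda'}x'\rangle=\Psi_{\lambda\lambda'}(x^\top x')+o(1),\tag{6}$$
$$G^*\mathcal B_\lambda x=\sqrt\nu\,x+o(1),\tag{7}$$
$$\langle v,\mathcal B_\lambda x-\mathcal B_\lambda P_tx\rangle=o(1).\tag{8}$$

*Proof.* Relation (6) follows from Lemma 2.3. So does (7), after Gaussian integration by parts, because $\mathbb E\,\partial_\omega\phi_\lambda(I,s_\lambda Z)=\sqrt\nu$.

For (8), first fix the coordinates of $x$ in the basis $(e_t)$. Given $\mathcal F_t$, the entries of $\mathcal B_\lambda x$ are bounded and independent, with mean $\mathcal B_\lambda P_tx$. The conditional variance of the inner product is therefore $O(1/N)$. A finite net and the continuity of $\mathcal B_\lambda$ give uniformity. ∎

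Fix a finite set $\Lambda\subset\Delta^m$ and put $x_\lambda^0=0$. *Round $j+1$* consists of $|\Lambda|$ left steps that add the vectors $\mathcal B_\lambda x_\lambda^j$, $\lambda\in\Lambda$, to $V$. If a vector is already in the span, we add another direction by a fixed rule depending only on that span. We then set
$$x_\lambda^{j+1}=\iota\,\mathcal B_\lambda x_\lambda^j .$$
The space $V$ at the end of a round is known at its start. Other steps may be inserted between rounds. By (6) and induction,
$$(x_\lambda^j)^\top x_{\lambda'}^{j'}=q_{\min(j,j')}(\lambda,\lambda')+o(1).\tag{9}$$
Since $q_j(\lambda,\lambda)<a_\lambda^2$, the rounds are well defined w.h.p.; on the complementary event we continue arbitrarily. They serve only in the analysis.

From now on we run $T$ rounds and put $x_\lambda^\circ=x_\lambda^T$. **The terms $o(1)$ and w.h.p. now refer to $n\to\infty$ followed by $T\to\infty$.** For statements that do not involve $T$, their meaning is unchanged. By (9) and Lemma 4.1(ii),
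$$|x_\lambda^\circ|=a_\lambda+o(1),\qquad|x_\lambda^T-x_\lambda^{T-1}|=o(1).\tag{10}$$

### 4.2 Growth around the Pareto Set

Fix $\lambda\in\Lambda$ and omit it from the notation. Define $\tau\asymp1$ by $\tau m\lambda=s\theta$, and put
$$\omega=Gx^\circ-b,\qquad y_j^\circ=\operatorname{clip}(\omega_j/\tau,w_j),\qquad r=\omega-\tau y^\circ,\qquad f^\circ=f(x^\circ).$$
Then $y_j^\circ r_j=w_j|r_j|$ for every row. Let $R=m+\max_{\lambda\in\Delta^m} a_\lambda$.

**Lemma 4.4.** *We have $\|Ax^\circ-b-r\|=o(1)$ and $|A^*y^\circ|=o(1)$. Consequently*
$$\langle y^\circ,Ax-b\rangle=f^\circ+o(1)\quad\text{uniformly for }|x-x^\circ|\le R.\tag{11}$$

*Proof.* By (10), the vector $v=\iota^*x^\circ=\mathcal Bx^{T-1}$ equals $\tau y^\circ/\sqrt\nu+o(1)$. The first claim now follows from (5). Since $A^*v\in U$, relations (5), (7) and (10) give
$$A^*v=\sqrt\nu\,(x^{T-1}-x^T)+o(1)=o(1).$$
Relation (11) follows from the two claims and $y_j^\circ r_j=w_j|r_j|$. ∎

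**Proposition 4.5.** *There is $\gamma\in(0,1]$, depending only on $m,\delta$, such that for each fixed $d\in(0,R]$, w.h.p.*
$$\tilde f(x,y^\circ,\gamma d)\ge f^\circ+\gamma d^3\quad\text{whenever }|x-x^\circ|\ge d,\tag{12}$$
$$\min_{|z-x^\circ|\le d}\langle y,Az-b\rangle\le f^\circ-\gamma d^2\|y-y^\circ\|\quad\text{whenever }y\in Y,\ \|y-y^\circ\|\ge d.\tag{13}$$

*Proof.* We first treat $d\le d_*$, where $d_*$ is a small constant.

*Step 1: comparison.* Condition on the exploration. For $z\perp x^\circ$ put $W(z)=Gz+|P_U^\perp z|\,g$, with $g$ a fresh Gaussian vector. By Lemmas 2.2 and 4.2, when proving a lower bound on a min–max over bounded sets, we may replace $\langle u,Az\rangle$ by
$$H(u,z)=\langle u,W(z)\rangle-\sqrt\nu\,\langle u,\iota^*z\rangle+\sqrt\nu\,\|P_V^\perp u\|\,\xi^\top z$$
at a cost $o(1)$. Here $\xi$ is a unit vector in $U^\perp$. The Cauchy–Schwarz inequality gives
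$$H(u,z)\ge\langle u,W(z)\rangle-\sqrt\nu\,\|u\|\,|z|.\tag{14}$$
Let $u'$ be the component of $u$ orthogonal to $\iota^*x^\circ$. If $u'\ne0$, the unit vector $z=(-\iota P_Vu'+\|P_V^\perp u'\|\xi)/\|u'\|$ is orthogonal to $x^\circ$ and satisfies
$$H(u,z)=\langle u,W(z)\rangle+\sqrt\nu\,\|u'\|.\tag{15}$$

By Lemma 2.3, the row averages below converge, uniformly in $z$, to expectations under a Gaussian law. We denote this law by $\mathbb P,\mathbb E$ and omit the row index. Under it, $\omega\sim\mathcal N(0,s^2)$ and $\operatorname{Cov}(\omega,b)=-1$. The variable $W(z)\sim\mathcal N(0,|z|^2)$ is independent of $(I,\omega,b)$.

Call a row *active* if $|y^\circ|<w$ and *inactive* otherwise. A row is active with probability $\nu$. Its *margin* is $\ell=|r|+w-|y^\circ|$. Fix a block with $w\ge1$ and call its rows *heavy*. The Gaussian density of $\omega$ gives $\mathbb P(\ell\le t)\le Ct$. For $t\le1$ it also gives
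$$\mathbb P(\text{heavy, active},\ \ell\le t)\ge ct,\qquad\mathbb P(\text{heavy, inactive},\ \ell\le t)\ge ct .$$

*Step 2: primal growth.* Let $|z|=d$ and write $z=\vartheta x^\circ+z'$ with $z'\perp x^\circ$. By Lemma 4.4, up to $o(1)$,
$$\tilde f(x^\circ+z,y^\circ,d)-f^\circ=\max_{u\in Y-y^\circ}\Big\{\langle u,(1+\vartheta)r+\vartheta b+Az'\rangle-\frac d2\|u\|^2\Big\}.$$
We bound the minimum over $z$ using Step 1 and (14). Put $\sigma^2=|z'|^2+\vartheta^2|x^\circ|^2/s^2$, so that $d/s\le\sigma\le d$. Define $W$ by
$$\vartheta b+W(z')=-\vartheta\omega/s^2+\sigma W .$$
In the limit, $W$ is standard Gaussian and independent of $(I,\omega)$.

Let $\kappa\in(0,1)$ be a small constant and $c_1=1/(16\max_\lambda s_\lambda^2)$. Consider the rows
$$E_1=\{\text{active},\ \kappa d|W|\le\ell\},\qquad E_2=\{\text{heavy, inactive},\ \ell\le c_1d,\ -2\le W\operatorname{sign}r\le-1\}.$$
The vector $u=\kappa\sigma W\,\mathbf 1_{E_1\cup E_2}$ lies in $Y-y^\circ$. With $p=\mathbb P(E_2)\asymp d$, we have
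$$\beta:=\mathbb E\,W^2\mathbf 1_{E_1\cup E_2}\ge\nu-C\kappa d+p .$$

The term $(1+\vartheta)r-\vartheta\omega/s^2$ contributes nothing on $E_1$, by symmetry in $W$. On $E_2$ its absolute value is at most $2c_1d+C|\vartheta|$. Hence this $u$ gives a limiting value of at least
$$
\begin{aligned}
&\kappa\sigma^2\beta-\kappa\sigma|z'|\sqrt{\nu\beta}-\kappa^2d^3-2\kappa dp\,(2c_1d+C|\vartheta|)\\
&\quad\ge\frac\kappa2\big(\sigma^2\beta-\nu|z'|^2\big)-\kappa^2d^3-4c_1\kappa pd^2-C\kappa d^2|\vartheta|\\
&\quad\ge4c_1\kappa pd^2-C\kappa^2d^3+\kappa\big(c\vartheta^2-Cd^2|\vartheta|\big).
\end{aligned}
$$
The last bracket is at least $-Cd^4$. Choosing first $\kappa$ and then $d_*$ small makes the whole expression at least $cd^3$.

Thus w.h.p. $\tilde f(x,y^\circ,d)\ge f^\circ+cd^3$ on the sphere $|x-x^\circ|=d$. Since $\tilde f(x^\circ,y^\circ,d)\le f^\circ$, convexity extends the bound to the exterior. This proves (12) for $d\le d_*$.

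*Step 3: dual growth.* For $u\in Y-y^\circ$ put $D(u)=-\langle u,r\rangle=N^{-1}\sum_j|u_j||r_j|$. We claim that w.h.p.
$$D(u)+d\,|A^*u|\ge cd^3\quad\text{for all }u\in Y-y^\circ\text{ with }\|u\|=d.\tag{16}$$
We may restrict to $D(u)\le d^3$. Let $E$ be the set of inactive rows. Splitting it at $|r_j|=d^{3/2}$ gives
$$N^{-1}\sum_{j\in E}|u_j|\le Cd^{3/2}.\tag{17}$$
Write $u=u'+\vartheta y^\circ+o(1)$, with $u'$ as in Step 1. Since $\mathbb E|y^\circ|\mathbf 1_E\ge c$, (17) gives $|\vartheta|\le C(\|u'\|+d^{3/2})$. Therefore $\|u'\|\ge c_2d$ for small $d$, with a constant $c_2\in(0,1]$.

We have $|A^*u|\ge\max\{\langle u,Az\rangle:z\perp x^\circ,\ |z|=1\}$. By Step 1 and (15), it suffices to find a constant $\kappa\in(0,1)$ such that
$$\sqrt\nu\,\|u'\|-\langle u,W\rangle+\frac{D(u)}{\kappa d}\ge cd^2\tag{18}$$
for all these $u$ and all $W=-W(z)$ with $z\perp x^\circ$ and $|z|=1$.

Let $v$ be obtained from $W$ by setting it to zero on
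$$E_3=\{\text{heavy, active},\ \ell\le c_2d/8,\ Wy^\circ>0\},\qquad E_4=\{\text{inactive},\ \kappa d|W|\le|r|\}.$$
Put $p=\mathbb P(E_3)\asymp d$. On $E_3$, feasibility gives $u_jW_j\le\ell_j|W_j|$. On $E_4$, we have $u_jW_j\le|u_j||r_j|/(\kappa d)$. Up to $o(1)$, it follows that
$$\langle u,W\rangle-\frac{D(u)}{\kappa d}\le\langle u,v\rangle+\frac{c_2dp}8,$$
and also that
$$\|v\|^2\le\nu-p+C\kappa d,\qquad|\langle v,y^\circ\rangle|\le Cd,\qquad\langle v,y^\circ\mathbf 1_E\rangle=0 .$$

Subtract an $O(d)$ multiple of $y^\circ\mathbf 1_E$ from $v$ to obtain $\tilde v\perp y^\circ$. For small $\kappa$ and $d_*$,
$$\|\tilde v\|^2\le\nu-p+C\kappa d+Cd^2\le\nu-p/2,$$
so $\sqrt\nu-\|\tilde v\|\ge p/4$. By (17), $\langle u,v\rangle\le\|\tilde v\|\|u'\|+Cd^{5/2}+o(1)$. The left side of (18) is therefore at least $c_2dp/8-Cd^{5/2}-o(1)$. This proves (18) and (16).

By Lemma 4.4, the left side of (13) equals $f^\circ-D(u)-d|A^*u|+o(1)$, uniformly in $u=y-y^\circ$. Inequality (16) and positive homogeneity now give (13) for $d\le d_*$.

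Finally, for $d_*<d\le R$, both statements follow from the case $d=d_*$ after multiplying $\gamma$ by $(d_*/R)^3$. ∎

Define the Lipschitz map $\bar F:\Delta^m\to\mathbb R^m$ by $\bar F_i(\lambda)=s_\lambda\mathbb E(|Z|-\theta_i)_+$.

**Corollary 4.6.** *(i) For fixed $\lambda$, every minimizer $x_\lambda^*$ of $f_\lambda$ satisfies $|x_\lambda^*-x_\lambda^\circ|=o(1)$ and $F(x_\lambda^*)=\bar F(\lambda)+o(1)$.*

*(ii) For fixed $\lambda\ne\lambda'$, w.h.p. $|x_\lambda^*-x_{\lambda'}^*|\asymp|\lambda-\lambda'|^{2/3}$.*

*(iii) Uniformly on $\Delta^m$, $f_\lambda^*=\lambda^\top\bar F(\lambda)+o(1)$. For fixed $d\in(0,1]$, w.h.p. all the sets $\{f_\lambda\le f_\lambda^*+\gamma d^3/2\}$, $\lambda\in\Delta^m$, have diameter at most $2d$ and lie in $\{|x|\le C\}$.*

*Proof.* Part (i) follows from (12) with arbitrarily small $d$, together with Lemmas 4.4 and 2.3.

By (9), $|x_\lambda^*-x_{\lambda'}^*|^2$ converges to $(s-s')^2+2(\bar q-Q)$. Lemma 4.1(i) then gives (ii).

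For (iii), apply (12) with $d=1$ at the vertices of $\Delta^m$. Convexity gives $F_i(x)\ge c|x|-C$ for all $i$ and $x$. Hence every point with $f_\lambda(x)\le f_\lambda^*+1$ for some $\lambda$ lies in $\{|x|\le C\}$. On this ball $f_\lambda(x)$ is $C$-Lipschitz in $\lambda$, and so is $f_\lambda^*$. It remains to apply (i) and (12) on a sufficiently fine finite net of weights. ∎

### 4.3 Convergence to the Whole Front

**Proposition 4.7.** *For fixed $L$ and $\lambda$, Algorithm 1 satisfies $f_\lambda(\hat x_\lambda)-f_\lambda^*\le Cd_L^3$ and $|\hat x_\lambda|\le C$ w.h.p.*

*Proof.* We use (12) and (13) at the finitely many radii $d_0,\dots,d_{L+1}$.

*Moving the centre.* Consider a pass through step 2, with $d=d_l$, $\mu=\gamma d/200$ and $\Phi=\tilde f(\cdot,\bar y,\mu)$. Suppose that
$$|x-x^\circ|\le2d,\qquad\|\bar y-y^\circ\|\le2d,$$
as is true for $l=1$. Then $\Phi\ge\tilde f(\cdot,y^\circ,2\mu)-4\mu d^2$, and (12) shows that
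$$\Phi(z)\le f^\circ+\gamma d^3/2\quad\Longrightarrow\quad|z-x^\circ|\le d.\tag{19}$$
Since $\Phi(x^\circ)\le f^\circ$, the function $\Phi$ has a minimizer $x^+$ in this ball.

The vector $y^+=y(x^+)$ satisfies $A^*y^+=0$. By (11), for every $z$,
$$\langle y^+,Az-b\rangle\ge\Phi(x^+)\ge f^\circ-3\mu d^2>f^\circ-\gamma(d/2)^3 .$$
Thus (13) gives $\|y^+-y^\circ\|\le d/2$.

Since $k_l\ge24/\mu$ and $|x-x^+|\le3d$, Lemma 2.1 shows that the new point $x'$ satisfies $\Phi(x')\le\Phi(x^+)+\mu d^2/8$. By (19), $|x'-x^\circ|\le d$. By (3) with $y=y^+$, we have $\|y(x')-y^+\|\le d/2$. The assumption therefore holds at the next pass.

*Removing the smoothing error.* Now fix $d=d_L$ and $\mu=\gamma d/200$. The centre remains within $2d$ of $y^\circ$. Put $\mu_j=8^{-j}\mu$ and $\zeta_j=2^{j+1}d$, and define
$$\epsilon_0=\mu d^2/8,\qquad\epsilon_{j+1}=\epsilon_j+8\mu_j\zeta_j^2.$$
Then $\epsilon_j\le65\mu d^2\le\gamma d^3/2$. We claim that after $j$ passes through step 3,
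$$\tilde f(x,\bar y,\mu_j)\le f^\circ+\epsilon_j .\tag{20}$$

The case $j=0$ was just proved. Assume (20). By (19), $|x-x^\circ|\le d$. Put $\eta=\mu_j\|y(x)-\bar y\|$, where $y(x)$ is computed with $\mu_j$. Inequality (3) with $y=y^\circ$, together with (11), gives $\mu_j\|y(x)-y^\circ\|^2\le136\mu d^2$. Hence $\eta\le14\mu d$, and
$$\beta:=\frac{\eta}{\gamma\zeta_j^2}\le\frac12 .$$

For every $y\in Y$, with $\rho=\|y-y^\circ\|$, inequalities (3) and (13) give
$$\langle y,Ax-b\rangle\le f^\circ+\epsilon_j+\eta(\rho+\zeta_j)-\frac{\eta^2}{2\mu_j},$$
$$\min_{|z-x^\circ|\le\zeta_j}\langle y,Az-b\rangle\le f^\circ-\gamma\zeta_j^2(\rho-\zeta_j).$$
For $\rho<\zeta_j$, the second bound follows by taking $z=x^\circ$.

Combine the two bounds with weights $1-\beta$ and $\beta$. By the minimax theorem, there is a single $z$ in the ball for which $x'=(1-\beta)x+\beta z$ satisfies
$$f(x')\le f^\circ+\epsilon_j+2\eta\zeta_j-\frac{\eta^2}{4\mu_j},\qquad|x'-x|\le\frac{2\eta}{\gamma\zeta_j}.$$
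The next run has at least $4800/(\gamma\zeta_j)$ steps. By Lemma 2.1, it ends with smoothed value at most $f(x')+\eta^2/(8\mu_j)$. Since $2\eta\zeta_j-\eta^2/(8\mu_j)\le8\mu_j\zeta_j^2$, this proves (20) for $j+1$.

At the end, $|\hat x_\lambda-x^\circ|\le d$ and $f(\hat x_\lambda)\le f^\circ+\epsilon_L+2m^2\mu_L\le f^\circ+Cd^3$. Corollary 4.6(i) gives $f^\circ=f_\lambda^*+o(1)$. ∎

*Proof of Theorem 1.1(i).* For $\lambda\in\Delta^m$, choose $\lambda'\in\Lambda_K$ with $K\lambda_i'\ge\lceil(K-m)\lambda_i\rceil$ for all $i$. Then $|\lambda-\lambda'|\le C/K$, and $\lambda''=2\lambda'-\lambda$ lies in $\Delta^m$.

Optimality and Corollary 4.6(i) give $\lambda'^\top(\bar F(\lambda')-\bar F(\lambda))\le0$. Therefore
$$\lambda^\top(\bar F(\lambda')-\bar F(\lambda))\le(\lambda-\lambda')^\top(\bar F(\lambda')-\bar F(\lambda))\le CK^{-2}.$$
The same holds with $\lambda''$ in place of $\lambda$. Adding the two inequalities and using Corollary 4.6(iii), we obtain $2f_{\lambda'}^*-f_\lambda^*-f_{\lambda''}^*\le CK^{-2}+o(1)$, uniformly in $\lambda$.

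Since $f_\lambda+f_{\lambda''}=2f_{\lambda'}$ and $f_{\lambda''}\ge f_{\lambda''}^*$, Proposition 4.7 now gives, w.h.p. for all $\lambda$,
$$f_\lambda(\hat x_{\lambda'})-f_\lambda^*\le2\big(f_{\lambda'}(\hat x_{\lambda'})-f_{\lambda'}^*\big)+CK^{-2}+o(1)\le Cd_L^3 .$$
By (2), $\operatorname{err}(S)\le Cd_L^3$. By Corollary 4.6(iii), $d_H(S,X^*)\le Cd_L$.

Take the largest $L$ whose cost $O(2^{L(3m-1)/2})$ is at most $k$. If there is none, then $k\le C$ and $S=\{0\}$ suffices. ∎

## 5. Optimality among All Matrix–Vector Algorithms

A single product may reduce the error for many weights, so we cannot simply add lower bounds for separate weights. Instead we give the algorithm $J$ free rounds for every weight in a grid. Afterwards the progress available to distant weights is nearly orthogonal. An energy function shows that this limits the total progress of all later products, however they are chosen.

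Fix an integer $J\ge2$ and let $\Lambda=\Lambda_{\lceil J^{3/2}\rceil}$, so that $|\Lambda|\asymp J^{3(m-1)/2}$. Given a $k$-product algorithm, form the following exploration.

1. Run rounds $1,\dots,J$. They end at time $t_0=J|\Lambda|$.
2. Simulate the algorithm, using one step per product. This ends at time $t_1=t_0+k$.
3. Run rounds $J+1,\dots,T$.

In the simulation, $Ax$ is answered by a right step along the part of $x$ orthogonal to the current $U$. Likewise, $A^\top v$ is answered by a left step along the part of $v$ orthogonal to the current $V$. If that part is zero, or the algorithm has stopped, we take an arbitrary step. The output $S$ is $\mathcal F_{t_1}$-measurable.

For $t\le t_1$, let $\Gamma_t$ be the Gram matrix of $(P_tx_\lambda^\circ)_{\lambda\in\Lambda}$. For a matrix $\Gamma$, let $\Psi[\Gamma]$ have entries $\Psi_{\lambda\lambda'}(\Gamma_{\lambda\lambda'})$. We also regard $q_j$ as a matrix indexed by $\Lambda$.

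**Lemma 5.1.** *For $t<t_1$ we have $\Gamma_{t+1}\preceq\Psi[\Gamma_t]+o(1)$. Moreover, $\Gamma_{t_0}=q_J+o(1)$.*

*Proof.* Suppose that $t\le t'\le t_1$ and $V_{t'}$ is $\mathcal F_t$-measurable. Apply (8) to an orthonormal basis of $V_{t'}$ and use (10). This gives
$$P_{t'}x_\lambda^\circ=\iota P_{V_{t'}}\mathcal B_\lambda x_\lambda^{T-1}=\iota P_{V_{t'}}\mathcal B_\lambda P_tx_\lambda^\circ+o(1).\tag{21}$$
We may always take $t'=t+1$. Projection decreases a Gram matrix in the semidefinite order, so (6) gives the first claim.

We may also take $t$ and $t'$ to be the beginning and end of one of the first $J$ rounds. Then (21) shows inductively that $P_{j|\Lambda|}x_\lambda^\circ=x_\lambda^j+o(1)$ for $j\le J$. The second claim follows from (9). ∎

Define the energy
$$\mathscr E(\Gamma)=\sum_{\lambda,\lambda'\in\Lambda}\int_{\Gamma_{\lambda\lambda'}}^{Q(\lambda,\lambda')}\big(\Psi_{\lambda\lambda'}(q)-q\big)\,dq .$$
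By Lemma 4.1(i), each integrand is nonincreasing and vanishes at $Q(\lambda,\lambda')$. Hence $\mathscr E\ge0$. The gradient of $\mathscr E$ is $\Gamma-\Psi[\Gamma]$, which is $1$-Lipschitz in the Frobenius norm.

**Lemma 5.2.** *We have $\mathscr E(q_J)\le C|\Lambda|J^{-5}$.*

*Proof.* By (9), the matrix $q_{j+1}-q_j$ is the limiting Gram matrix of the vectors $x_\lambda^{j+1}-x_\lambda^j$. It is therefore positive semidefinite, and Lemma 4.1(ii) bounds all its entries by $C(j+1)^{-3}$. Summing over $j\ge J$ gives $0\le Q-q_J\le CJ^{-2}$ entrywise.

Applying Lemma 4.1(iii) from $\lfloor J/2\rfloor$ to $J$ gives the sharper bound
$$(q_{J+1}-q_J)(\lambda,\lambda')\le CJ^{-3}\exp\big(-cJ|\lambda-\lambda'|^{2/3}\big).$$
Each integral in $\mathscr E(q_J)$ is at most $(Q-q_J)(q_{J+1}-q_J)$. The grid spacing is of order $J^{-3/2}$, so
$$\mathscr E(q_J)\le CJ^{-5}\,|\Lambda|\sum_{v\in\mathbb Z^m}\exp(-c|v|^{2/3})\le C|\Lambda|J^{-5}.\qquad∎$$

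**Theorem 5.3.** *There is $c>0$ such that, if $k\le cJ|\Lambda|$ and the algorithm returns $o(n)$ points, then w.h.p.*
$$\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\operatorname{dist}(x_\lambda^\circ,\operatorname{span}S)^2\ge cJ^{-2}.$$

*Proof.* For $t_0\le t<t_1$, let $p_t=(e_{t+1}^\top x_\lambda^\circ)_{\lambda\in\Lambda}$. Then $\Gamma_{t+1}=\Gamma_t+p_tp_t^\top$. Lemma 5.1 gives
$$p_t^\top(\Psi[\Gamma_t]-\Gamma_t)p_t\ge|p_t|^4-o(1).$$
Since the gradient of $\mathscr E$ is $1$-Lipschitz,
$$\mathscr E(\Gamma_{t+1})\le\mathscr E(\Gamma_t)-p_t^\top(\Psi[\Gamma_t]-\Gamma_t)p_t+\tfrac12|p_t|^4\le\mathscr E(\Gamma_t)-\tfrac12|p_t|^4+o(1).$$

Sum these $k$ inequalities and use $\mathscr E\ge0$. Lemmas 5.1 and 5.2 give $\sum_t|p_t|^4\le C|\Lambda|J^{-5}+o(1)$. By the Cauchy–Schwarz inequality and Lemma 4.1(ii),
$$
\begin{aligned}
\sum_{\lambda}|x_\lambda^\circ-P_{t_1}x_\lambda^\circ|^2
&=\sum_\lambda\big(a_\lambda^2-q_J(\lambda,\lambda)\big)-\sum_t|p_t|^2+o(1)\\
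&\ge c|\Lambda|J^{-2}-\sqrt{Ck|\Lambda|J^{-5}}-o(1).
\end{aligned}
$$
If $k/(J|\Lambda|)$ is below a small constant, the right side is w.h.p. at least $c|\Lambda|J^{-2}/2$.

It remains to account for output points outside $U_{t_1}$. The space $U'=U_{t_1}+\operatorname{span}S$ is $\mathcal F_{t_1}$-measurable and has dimension $o(n)$. Every later step is a left step. By Lemma 4.2, each later $e_t$ is conditionally uniform on a sphere of dimension $n-O(1)$, so $|P_{U'}e_t|\to0$ in probability as $n\to\infty$. Consequently
$$\operatorname{dist}(x_\lambda^\circ,\operatorname{span}S)\ge\operatorname{dist}(x_\lambda^\circ,U')=|x_\lambda^\circ-P_{t_1}x_\lambda^\circ|+o(1).\qquad∎$$

*Proof of Theorem 1.1(ii).* We have $J|\Lambda|\asymp J^{(3m-1)/2}$. Theorem 5.3 therefore applies with $J=\lceil Ck^{2/(3m-1)}\rceil$ for a large constant $C$. Put $d=c/J$ with a small constant $c$. W.h.p. some $\lambda\in\Lambda$ satisfies $\operatorname{dist}(x_\lambda^\circ,\operatorname{span}S)\ge d$.

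Corollary 4.6(i) then gives $d_H(S,X^*)\ge d/2$. By (12), every $x\in\operatorname{conv}S$ satisfies
$$f_\lambda(x)\ge f_\lambda(x_\lambda^\circ)+\gamma d^3\ge f_\lambda^*+\gamma d^3 .$$
By (2), $\operatorname{err}(S)\ge\gamma d^3$. Neither conclusion involves $T$, so both hold with probability tending to one as $n\to\infty$. ∎

## 6. Conclusions

For the Gaussian $\ell_1$ problem (1) in the high-dimensional limit, an $\varepsilon$-accurate Pareto front costs $\Theta(\varepsilon^{-(3m-1)/6})$ matrix–vector products. An $\varepsilon$-accurate weak Pareto set costs $\Theta(\varepsilon^{-(3m-1)/2})$. Independent runs of a restarted smoothing accelerated method attain both bounds. Among algorithms that return $o(n)$ points, no exchange of information between runs improves either exponent.

The results concern fixed accuracy and a fixed number of objectives. The method uses two constants that depend on $m$ and $\delta$, and we have not optimized them. Extensions to sparsity penalties, box constraints and non-Gaussian data are left open, as is the regime in which $k$ grows with $n$.
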